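# Spectral independence, secret sharing, and the spectral gap of the Glauber dynamics on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Pham, and Vuong bounded the relaxation time of the Glauber dynamics for a $(C,\eta)$-spectrally independent spin system on an $n$-vertex graph of maximum degree $\Delta$ by $n$ times a power of $\Delta$. Their bound is uniform in the number of spins and in the marginals. We show that, in this generality, a power of $\Delta$ is necessary for every $C>0$, even on trees, and we nearly determine that power for trees.

- For all $C>0$, $\eta\in(0,1)$ and $n>\Delta\ge2$, we construct a $(C,\eta)$-spectrally independent system on a tree, with no hard constraints, whose relaxation time is $\Omega_{C,\eta}(n\Delta^{C^2/(1+C)})$. The number of spins grows doubly exponentially with $\Delta$.
- On every tree, $(C,\eta)$-spectral independence gives relaxation time $O_{C,\eta}(n\Delta^{I})$. Here $I\le\min\{C,C^2\}$ is the largest total squared correlation of one spin with the others, over all pinnings. The exponent $I$ is optimal.
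- Consequently, for $0<C\le1/2$ and an unrestricted number of spins, $(C,1/2)$-spectral independence guarantees relaxation time $O(n)$ on trees if and only if $C=O(1/\sqrt{\log\Delta})$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. A symmetric matrix $A\in\mathbb R_{\ge0}^{q\times q}$ and a vector $h\in\mathbb R_{>0}^q$ specify a *$q$-spin system* on $G$, with Gibbs distribution
$$\mu(x)\propto\prod_{\{u,v\}\in E}A(x_u,x_v)\prod_{v\in V}h(x_v),\qquad x\in[q]^V.$$
One step of the *Glauber dynamics* picks a uniformly random vertex and redraws its spin given all the others. The *relaxation time* $\tau_{\rm rel}$ is the reciprocal of the spectral gap of this chain. It equals $n$ for a nontrivial product measure, and a bound of $O(n)$ is called optimal.

A *pinning* fixes the spins of some vertices to values of positive joint probability; the other vertices are *free*. The distribution $\mu$ is *$(C,\eta)$-spectrally independent* if, under every pinning with $k\ge2$ free vertices, the matrix of pairwise influences has largest eigenvalue at most $\min\{C,\eta(k-1)\}$ (see Section 2.2). For fixed $C$ and $\eta<1$, the following is known.

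- Anari, Liu, and Oveis Gharan [ALO20], building on Alev and Lau [AL20], obtained $\tau_{\rm rel}=O(n^{1+C})$. The extension to $q>2$ is in [CGŠV21, FGYZ21].
- Chen, Liu, and Vigoda [CLV21] obtained optimal bounds when $\Delta$ is bounded and the marginals are bounded below. They asked how far the dependence on $\Delta$ and $C$ can be reduced.
- Jain, Pham, and Vuong [JPV21, Theorem 1.1] removed the hypothesis on the marginals. For every $q$ and every $n\ge50\lceil2C\rceil\Delta$, they proved
$$\tau_{\rm rel}=O_{C,\eta}\big(n\,\Delta^{5\lceil2C\rceil}\big).\tag{1.1}$$

In the other direction, optimal relaxation under all pinnings implies a constant bound on the influence eigenvalues [AJK+24]. Later work eliminated the dependence on $\Delta$ for many models by using stronger properties, such as spectral independence under external fields [CFYZ21] or coupling independence [CF24].

The closest recent result is due to Guo and Pan [GP26]. They prove a degree-free bound for all spectrally independent pairwise systems whose marginals are bounded below and whose pinned state spaces are connected. Their Proposition 8.1 is a counterexample with many-body interactions and $C=2$. They also note that their theorem, which has no counterpart of $\eta$, needs its marginal and connectivity hypotheses. Indeed, without $\eta$, two almost identical spins have $C\le1$ and arbitrarily large relaxation time.

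Two natural ways of improving (1.1) remain. First, the degree might be irrelevant on graphs without short cycles. The applications in [JPV21] to colorings and to the hardcore model concern such graphs, and the factor in (1.1) is why they need a separate coupling argument at large degrees. Second, the degree might be irrelevant when $C$ is a small constant, since $C=0$ gives a product measure. We show that neither improvement is possible, even when both restrictions are imposed.

### 1.1 Our results

We use two further parameters. Let $X\sim\mu$. The *maximal correlation* $\rho(\mu)$ and the *total squared correlation* $I(\mu)$ are the least numbers $\rho,I\ge0$ such that, under every pinning, for every free $v$ and every function $g=g(X_v)$,
$$\max_{u\ne v}\operatorname{Var}\big(\mathbb E[g\mid X_u]\big)\le\rho^2\operatorname{Var}(g),\qquad \sum_{u\ne v}\operatorname{Var}\big(\mathbb E[g\mid X_u]\big)\le I\operatorname{Var}(g).\tag{1.2}$$
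For $q=2$, the number $I(\mu)$ is the largest value of $\sum_{u\neq v}\operatorname{Corr}(X_u,X_v)^2$ over pinnings and vertices.

Our main result is the following construction.

**Theorem 1.1.** *Let $C>0$, $\eta\in(0,1)$ and $n>\Delta\ge2$, and put $s=C^2/(1+C)$. There is a spin system on an $n$-vertex tree of maximum degree $\Delta$, with all entries of $A$ positive, whose Gibbs distribution $\mu$ is $(C,\eta)$-spectrally independent, satisfies $\rho(\mu)\le\eta$ and $I(\mu)\le s$, and has*
$$\tau_{\rm rel}\ \ge\ \frac n3\left(\frac{\eta^2\Delta}{4(1+s)}\right)^{s}.$$
*The number of spins satisfies $\log\log q=O_{C,\eta}(\Delta\log\Delta)$.*

*Remark.* Since $s>C-1$, the exponent in (1.1) must grow linearly with $C$. No assumption on girth, degeneracy or treewidth changes this. For $n=\Delta+1$ the tree is a star and $\tau_{\rm rel}=\Omega(n^{1+s})$. Thus the exponent $1+C$ from [ALO20] is less than $1$ away from the truth even for stars.

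*Remark.* The same system needs $\Omega_{C,\eta}(n\Delta^s)$ steps to mix from a certain initial distribution of density at most $2$. It also limits the block factorization of variance used to prove (1.1), at all block sizes. See Section 3.4.

The example is built from a star whose center holds a secret bit. Each leaf holds a randomly selected share of the secret. We design the sharing scheme so that, when $r$ leaves are free, each of them discloses the secret with probability at most about $s/r$, whatever the pinned leaves show. The total influence is therefore always bounded. However, the secret survives the exposure of all the leaves with probability only of order $\Delta^{-s}$, and the center can essentially change the secret only on that event.

Our second result shows that the example is close to the worst one on trees.

**Theorem 1.2.** *Let $C>0$ and $\eta\in(0,1)$. If the Gibbs distribution $\mu$ of a spin system on an $n$-vertex tree of maximum degree at most $\Delta$, where $\Delta\ge2$, is $(C,\eta)$-spectrally independent, then*
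$$\tau_{\rm rel}=O_{C,\eta}\big(n\,\Delta^{I(\mu)}\big)\qquad\text{and}\qquad I(\mu)\le\frac{C\,(C+\rho(\mu)^2)}{1+C}\le\min\{C,C^2\}.$$

*Remark.* The exponent is at most $s+\rho(\mu)^2$, and Theorem 1.1 allows $\rho(\mu)$ to be an arbitrarily small constant. So $C^2/(1+C)$ is the exact exponent on trees in the limit of weak pairwise correlations.

To combine the theorems, let $\mathsf T(C,\eta,\Delta)$ be the supremum of $\tau_{\rm rel}/n$ over all $(C,\eta)$-spectrally independent systems, with any number of spins, on trees of maximum degree at most $\Delta$.

**Corollary 1.3.** *Let $\Delta\ge2$.*

1. *For fixed $C>0$ and $\eta\in(0,1)$, the quantity $\mathsf T(C,\eta,\Delta)$ is $\Omega(\Delta^{C^2/(1+C)})$ and $O(\Delta^{\min\{C,C^2\}})$.*
2. *Fix also $0<a\le C^2/(1+C)$. Restricted to systems with $I(\mu)\le a$, the supremum is $\Theta(\Delta^a)$.*
3. *If $C=C(\Delta)\in(0,1/2]$, then $\mathsf T(C,1/2,\Delta)$ is bounded if and only if $C=O(1/\sqrt{\log\Delta})$.*

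The two exponents in the first part differ by less than $1$. Their ratio is at most $2$, and it tends to $1$ both as $C\to0$ and as $C\to\infty$.

Several ingredients come from earlier work. Sharing a secret additively within each authorized set is a classical construction [ISN87, BL88]. The decomposition of variance along a rooted tree follows Martinelli, Sinclair, and Weitz [MSW03]. Squared influences on trees were used by Chen, Yang, Yin, and Zhang [CYYZ25] to establish spectral independence. The last step in the proof of Theorem 1.2 is the small-component argument of [CLV21, JPV21]. The new steps are the random family of authorized sets in Section 3 and the differential inequality in Section 4.2.

### 1.2 Concluding remarks and future directions

We have found the optimal power of $\Delta$ on trees in terms of $I(\mu)$. In terms of $C$ and $\eta$ alone, the gap in Corollary 1.3(1) remains open.

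Our example has very small marginals, as it must by [GP26]. It also has a very large alphabet, and Theorem 1.1 says nothing about fixed $q$. It would be interesting to know (i) how many spins are needed to force a power of $\Delta$ on trees, and (ii) whether such a power can occur for fixed $q$ on triangle-free graphs.

## 2 Preliminaries

### 2.1 Conditional variances

Norms and inner products of functions are taken in $L^2$ of the law under discussion. For $B\subseteq V$, let $E_Bf=\mathbb E[f\mid X_{V\setminus B}]$ and $\operatorname{Var}_B(f)=\|f-E_Bf\|^2$. We write $B-v$ for $B\setminus\{v\}$ and $\operatorname{Var}_v$ for $\operatorname{Var}_{\{v\}}$.

The operators $E_B$ are orthogonal projections. If $B\subseteq B'$, then $E_{B'}E_B=E_BE_{B'}=E_{B'}$, and hence
$$\operatorname{Var}_{B'}(f)-\operatorname{Var}_B(f)=\|E_Bf-E_{B'}f\|^2.\tag{2.1}$$
If $B$ and $B'$ are disjoint and no edge joins them, the Markov property gives
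$$E_{B\cup B'}=E_BE_{B'}.\tag{2.2}$$
The Glauber transition operator is $\frac1n\sum_vE_{\{v\}}$, which is positive semidefinite. Therefore
$$\tau_{\rm rel}=n\cdot\sup_{\operatorname{Var}(f)>0}\frac{\operatorname{Var}(f)}{\sum_v\operatorname{Var}_v(f)}.\tag{2.3}$$

### 2.2 Spectral independence

Let $\nu$ be the law of a finite family of spins. Define a symmetric block matrix $\Gamma=\Gamma(\nu)$ by
$$\Gamma_{uv}(i,j)=\frac{\nu(X_u=i,X_v=j)-\nu(X_u=i)\,\nu(X_v=j)}{\sqrt{\nu(X_u=i)\,\nu(X_v=j)}}\qquad(u\ne v).$$
Diagonal blocks, and entries with zero denominator, are set to zero. The block $\Gamma_{uv}$ represents the map $g\mapsto\mathbb E[g(X_v)\mid X_u]-\mathbb Eg$ in the bases of normalized indicators. After zero-probability values are discarded, $\Gamma$ is similar to the usual influence matrix, with entries $\nu(X_v=j\mid X_u=i)-\nu(X_v=j)$. Put
$$\lambda_0(\nu)=\lambda_{\max}(\Gamma),\qquad\rho_0(\nu)=\max_{u,v}\|\Gamma_{uv}\|,\qquad I_0(\nu)=\max_v\Big\|\sum_u\Gamma_{vu}\Gamma_{uv}\Big\|.$$

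Write $\mu^\tau$ for the law of the free spins under a pinning $\tau$. Then $\rho(\mu)=\max_\tau\rho_0(\mu^\tau)$ and $I(\mu)=\max_\tau I_0(\mu^\tau)$. Spectral independence requires $\lambda_0(\mu^\tau)\le\min\{C,\eta(k-1)\}$ whenever $\tau$ leaves $k\ge2$ vertices free.

**Fact 2.1.** *For $C\ge0$, we have $\lambda_0(\nu)\le C$ if and only if all centered functions $f_v=f_v(X_v)$ satisfy*
$$\Big\|\sum_vf_v\Big\|^2\le(1+C)\sum_v\|f_v\|^2.\tag{2.4}$$
*In that case every centered function $F$ satisfies*
$$\sum_v\|\mathbb E[F\mid X_v]\|^2\le(1+C)\|F\|^2.\tag{2.5}$$

*Proof.* The quadratic form of $\Gamma$ is $\sum_{u\ne v}\operatorname{Cov}(f_u,f_v)$, which gives the first assertion. For the second, take $f_v=\mathbb E[F\mid X_v]$. Then $\sum_v\|f_v\|^2=\langle F,\sum_vf_v\rangle$, and we apply Cauchy–Schwarz and (2.4). ∎

We also use the local-to-global theorem, applied under each pinning of $V\setminus U$.

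**Theorem 2.2** ([AL20, ALO20, CGŠV21, FGYZ21]). *If $\mu$ is $(C,\eta)$-spectrally independent, then for every nonempty $U\subseteq V$ and every $f$,*
$$\operatorname{Var}_U(f)\le\prod_{j=1}^{|U|-1}\big(1-\min\{\eta,C/j\}\big)^{-1}\sum_{w\in U}\operatorname{Var}_w(f).$$

The product is $O_{C,\eta}(|U|^C)$, since $-\log(1-x)\le x+O_\eta(x^2)$ on $[0,\eta]$.

## 3 Slow mixing via secret sharing

We first analyze a star whose center and leaves take values in different sets. In Section 3.3 we express it using a single pair $(A,h)$.

### 3.1 The sharing scheme

Fix $C,\eta,\Delta$ and $s$ as in Theorem 1.1. Set
$$b=\lceil4s/\eta^2\rceil,\qquad N=\Delta+b+1,\qquad Q=\big\lceil\max\{2\Delta N^2/s,\ 4\Delta^2(N+1)^s\}\big\rceil.$$
For $1\le j\le\Delta$, define the positive numbers
$$\gamma_j=s\int_0^\infty e^{-Nt}(e^t-1)^{j-1}\,dt.$$
By the binomial theorem, for $0\le m\le\Delta-1$,
$$\sum_{i=0}^m\binom mi\gamma_{i+1}=s\int_0^\infty e^{-(N-m)t}\,dt=\frac s{N-m}.\tag{3.1}$$
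Summing and using Pascal's rule, we obtain, for $0\le m\le\Delta$,
$$\sum_{j=1}^m\binom mj\gamma_j=\sum_{i=0}^{m-1}\frac s{N-i}\ge s\log\frac{N+1}{N+1-m}.\tag{3.2}$$

**The center.** Call the elements of $[Q]$ *labels*, and let $\mathcal T=\{T\subseteq[Q]:1\le|T|\le\Delta\}$. Choose a uniform *secret* $\sigma\in\{-1,1\}$, which we also regard as an element of $\mathbb Z_3$. Independently for each $T\in\mathcal T$:

1. Choose $\xi_T\in\{0,1\}$ with $\mathbb P[\xi_T=0]=e^{-\gamma_{|T|}}$.
2. Choose $Y_T=(Y_{T,a})_{a\in T}$ uniformly among the vectors in $\mathbb Z_3^T$ whose entries sum to $\xi_T\sigma$.

Let $Z=(\sigma,(Y_T)_{T\in\mathcal T})$, with law $\pi$ and support $\mathcal Z$. The *share* of a label $a$ is $Y^a=(Y_{T,a})_{T\ni a}$. Additive sharing has the following property:

$(\ast)$ Given $\sigma$ and $\xi_T$, the entries of $Y_T$ indexed by any proper subset of $T$ are independent and uniform.

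**The leaves.** A *report* is generated from $Z$ as follows. Choose a uniform label $a$. Independently replace each entry of $Y^a$, with probability $\varepsilon$, by a uniform element of $\mathbb Z_3$. Output $a$ and the resulting vector. Different reports are independent given $Z$.

We fix $\varepsilon>0$ so small that the probability of any replacement in $\Delta$ reports is at most $(N+1)^{-s}/8$. Let $\mathcal R$ be the set of possible reports, and let $L(y\mid z)$ be the probability of report $y$ given $Z=z$. The replacements ensure that $L(y\mid z)>0$ for all $y$ and $z$.

**Lemma 3.1.** *If $R_1,\dots,R_m$ are reports and $0\le m\le\Delta$, then*
$$\mathbb E\operatorname{Var}(\sigma\mid R_1,\dots,R_m)\le2\left(\frac{N+1-m}{N+1}\right)^s.$$

*Proof.* Define an estimator $\hat\sigma\in\{-1,0,1\}$ as follows. If the labels are distinct, then for each nonempty set $T$ of these labels, add up the reported entries of $Y_T$. Output the first nonzero sum in some fixed order. In all other cases output $0$.

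A repeated label or a replacement occurs with probability at most
$$\frac{\Delta^2}{2Q}+\frac{(N+1)^{-s}}8\le\frac{(N+1)^{-s}}4.$$
Outside this event, $\hat\sigma=\sigma$ unless $\xi_T=0$ for all these sets $T$, in which case $\hat\sigma=0$. The labels are independent of $Z$, so
$$\mathbb E(\sigma-\hat\sigma)^2\le\exp\Big(-\sum_{j=1}^m\binom mj\gamma_j\Big)+(N+1)^{-s}.$$
Now use (3.2) and the fact that conditional expectation minimizes mean squared error. ∎

### 3.2 Spectral independence of the star

Spectral independence concerns every function of $Z$ and every pinning, including pinnings with repeated labels or contradictory shares. The next lemma handles all of these.

**Lemma 3.2.** *Condition on arbitrary values of $m\le\Delta-1$ reports, and let $R$ be one further report. Under the conditional law, every centered $f=f(Z)$ satisfies*
$$\|\mathbb E[f\mid R]\|^2\le\frac s{N-m-1}\,\|f\|^2.$$

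*Proof.* Let $S$ be the set of labels in the $m$ reports. Replacements act on separate entries independently. Hence conditioning multiplies $\pi$ by a function of the form
$$\prod_{T\in\mathcal T}\phi_T\big((Y_{T,a})_{a\in T\cap S}\big),\qquad\phi_T>0.$$
In particular, the vectors $Y_T$ remain independent given $\sigma$. Write $f=g+f'$, where $g=\mathbb E[f\mid\sigma]$. We bound the two parts separately.

*The function of the secret.* Fix $a\notin S$. Let $\mathcal E$ be the event that $\xi_T=0$ for every $T$ with $T\setminus S=\{a\}$. For such $T$, property $(\ast)$ shows that the factor $\phi_T$ does not change the law of $\xi_T$ given $\sigma$. By (3.1),
$$\mathbb P[\mathcal E\mid\sigma]=\exp\Big(-\frac s{N-|S|}\Big)\ge1-\frac s{N-m}.$$

Given $\mathcal E$ and $\sigma$, the entries of $Y^a$ are independent, and we claim that their laws do not depend on $\sigma$. If $T\setminus S=\{a\}$, then $Y_T$ has law proportional to $\phi_T$ on the vectors of sum zero. Every other $T\ni a$ contains a label outside $S\cup\{a\}$, so $Y_{T,a}$ is uniform by $(\ast)$. This proves the claim.

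As $\mathcal E$ is independent of $\sigma$, it follows that $\mathbb E[g\mid Y^a,\mathbf 1_{\mathcal E}]$ vanishes on $\mathcal E$. By Jensen's inequality,
$$\|\mathbb E[g\mid Y^a]\|^2\le\mathbb E[g^2\mathbf 1_{\mathcal E^c}]\le\frac s{N-m}\|g\|^2.$$
For $a\in S$ we use the trivial bound $\|g\|^2$. Thus
$$\frac1Q\sum_a\|\mathbb E[g\mid Y^a]\|^2\le\Big(\frac s{N-m}+\frac\Delta Q\Big)\|g\|^2.\tag{3.3}$$

*The remainder.* Given $\sigma$, take the orthogonal Efron–Stein decomposition [ES81] of $f'$ in the independent variables $Y_T$. Its components are indexed by families $\mathcal F\subseteq\mathcal T$, and the component of the empty family is zero. Conditional expectation given $\sigma$ and $(Y_T)_{T\ni a}$ retains a component if $a$ belongs to every member of $\mathcal F$, and annihilates it otherwise. For nonempty $\mathcal F$, at most $\Delta$ labels belong to every member. Therefore
$$\frac1Q\sum_a\|\mathbb E[f'\mid Y^a]\|^2\le\frac1Q\sum_a\big\|\mathbb E[f'\mid\sigma,(Y_T)_{T\ni a}]\big\|^2\le\frac\Delta Q\|f'\|^2.\tag{3.4}$$

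The label of $R$ is uniform and independent of $Z$, and the replacements can only decrease the norm of a conditional expectation. Combine (3.3) and (3.4) using the triangle inequality, Cauchy–Schwarz, and $\|f\|^2=\|g\|^2+\|f'\|^2$. This gives
$$\|\mathbb E[f\mid R]\|^2\le\frac1Q\sum_a\|\mathbb E[f\mid Y^a]\|^2\le\Big(\frac s{N-m}+\frac{2\Delta}Q\Big)\|f\|^2.$$
Finally, $2\Delta/Q\le s/N^2\le\frac s{N-m-1}-\frac s{N-m}$. ∎

**Proposition 3.3.** *Let $r\ge1$ and $m+r\le\Delta$. Let $\nu$ be the law of $(Z,R_1,\dots,R_r)$ given arbitrary values of $m$ other reports. Then*
$$\lambda_0(\nu)<\min\{C,\eta r\},\qquad\rho_0(\nu)<\eta,\qquad I_0(\nu)<s.$$

*Proof.* Put $\kappa=\sqrt{s/(r+b)}$ and $t=r\kappa^2$, so that $\kappa<\eta/2$ and $t<s$. Since $N-m-1\ge r+b$, Lemma 3.2 shows that conditional expectation from centered functions of $Z$ to functions of $R_i$ has norm at most $\kappa$. Its adjoint has the same norm.

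The reports are independent given $Z$, so conditional expectation from one report to another has norm at most $\kappa^2$ on centered functions. Hence $\rho_0(\nu)\le\kappa$ and $I_0(\nu)\le r\kappa^2=t$.

Now take centered functions $f_0(Z)$ and $f_i(R_i)$, and write $x=\|f_0\|$ and $y=(\sum_{i\ge1}\|f_i\|^2)^{1/2}$. Then
$$\sum_{\substack{0\le i,j\le r\\ i\ne j}}\langle f_i,f_j\rangle\le2\kappa x\sum_{i\ge1}\|f_i\|+\kappa^2\Big(\sum_{i\ge1}\|f_i\|\Big)^2\le2\sqrt t\,xy+ty^2.$$
So $\lambda_0(\nu)$ is at most the largest eigenvalue $\lambda$ of $\begin{pmatrix}0&\sqrt t\\\sqrt t&t\end{pmatrix}$. This eigenvalue satisfies
$$\frac{\lambda^2}{1+\lambda}=t<s=\frac{C^2}{1+C},$$
and therefore $\lambda<C$. Also $\lambda\le t+\sqrt t\le2r\kappa<\eta r$. ∎

### 3.3 Proof of Theorem 1.1

Let $G$ be obtained from the star with $\Delta$ leaves by subdividing one edge until there are $n$ vertices. Its center $o$ is adjacent to at least $\Delta-1$ leaves.

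Take the spin set $\mathcal Z\sqcup\mathcal R$. Since $|\mathcal T|\le(Q+1)^\Delta$ and $Q$ is polynomial in $\Delta$, its size $q$ satisfies $\log\log q=O_{C,\eta}(\Delta\log\Delta)$. For $z,z'\in\mathcal Z$ and $y,y'\in\mathcal R$, define
$$A_0(z,y)=A_0(y,z)=L(y\mid z),\qquad A_0(z,z')=A_0(y,y')=1,$$
$$h_0(z)=\pi(z),\qquad h_0(y)=1.$$
Let $\chi$ be the indicator of $\mathcal Z$. For $M>1$, let $\mu_M$ be the Gibbs distribution of
$$A(i,j)=M^{2\chi(i)+2\chi(j)}A_0(i,j),\qquad h(i)=M^{-3\chi(i)}h_0(i).$$
The matrix $A$ is symmetric with positive entries. The powers of $M$ push the leaves toward $\mathcal R$ and all other vertices toward $\mathcal Z$. The following lemma, proved in Appendix A, makes this precise.

**Lemma 3.4.** *For each pinning $\tau$, as $M\to\infty$, the law $\mu_M^\tau$ converges to a law $\nu_\tau$, and $\Gamma(\mu_M^\tau)\to\Gamma(\nu_\tau)$. The law $\nu_\tau$ is a product of one-site laws and laws of the form in Proposition 3.3. For the empty pinning, the non-leaves carry independent copies of $Z$, and each leaf carries a report generated from its neighbor.*

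The matrix $\Gamma(\nu_\tau)$ is block diagonal over the factors, and a factor with $r$ reports occupies $r+1$ free vertices. There are finitely many pinnings, and the inequalities in Proposition 3.3 are strict. Hence, for all large $M$, the law $\mu=\mu_M$ is $(C,\eta)$-spectrally independent, with $\rho(\mu)\le\eta$ and $I(\mu)\le s$.

Let $f$ be the secret in $X_o$ if $X_o\in\mathcal Z$, and let $f=1$ otherwise. As $M\to\infty$, we have $\operatorname{Var}(f)\to1$. The quantity $\operatorname{Var}_B(f)$ is the minimum of $\mathbb E(f-k)^2$ over functions $k(X_{V\setminus B})$ with $|k|\le1$, so it is continuous in the law.

Suppose that $B$ contains $o$ and exactly $j$ of the leaves adjacent to $o$. Apply Lemma 3.1 to the other $m\ge\Delta-1-j$ such leaves. For large $M$, and simultaneously for all such $B$, we obtain
$$\operatorname{Var}_B(f)\le3\Big(\frac{b+3+j}\Delta\Big)^s\operatorname{Var}(f).\tag{3.5}$$
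If $o\notin B$, then $\operatorname{Var}_B(f)=0$. Thus (2.3) gives $\tau_{\rm rel}\ge\frac n3(\Delta/(b+3))^s$. The theorem follows because $b+3\le4(1+s)/\eta^2$. ∎

### 3.4 Warm starts and block factorization

Keep $\mu$ and $f$ as above, with $M$ large enough that each value of $f$ has probability at least $2/5$. Start the chain from $\mu$ conditioned on the more likely value. The law of the chain then has density at most $2$ with respect to $\mu$ at all times.

In stationarity, one step changes $f$ with probability $\operatorname{Var}_o(f)/(2n)$. Our chain therefore changes $f$ within $t$ steps with probability at most $t\operatorname{Var}_o(f)/n$. To come within total variation distance $1/4$ of $\mu$, this probability must be at least $2/5-1/4$. By (3.5), this requires $t=\Omega_{C,\eta}(n\Delta^s)$.

Next let $B$ be a uniformly random set of $\ell$ vertices. Let $K_\ell$ be the least constant such that $\frac\ell n\operatorname{Var}(F)\le K_\ell\,\mathbb E\operatorname{Var}_B(F)$ for all $F$. The proof of (1.1) uses the bound $K_{\lceil\theta n\rceil}\le(2/\theta)^{\lceil2C\rceil+1}$, valid for $\theta n\ge4\lceil2C\rceil$.

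Given $o\in B$, the number $j$ in (3.5) has $k$th factorial moment at most $(\Delta\ell/n)^k$. Consequently,
$$\mathbb E\big[(b+3+j)^s\mid o\in B\big]=O_{C,\eta}\big((1+\Delta\ell/n)^s\big).$$
Since $\mathbb P[o\in B]=\ell/n$, taking $F=f$ gives
$$K_\ell=\Omega_{C,\eta}\big(\min\{\Delta,n/\ell\}^s\big)\qquad\text{for all }1\le\ell\le n.$$

## 4 Spectral gap on trees via total squared correlation

Throughout this section, $\mu$ is as in Theorem 1.2, and we write $I=I(\mu)$ and $\rho=\rho(\mu)$.

### 4.1 Bounding the total squared correlation

**Proposition 4.1.** *We have $I\le C(C+\rho^2)/(1+C)\le\min\{C,C^2\}$.*

*Proof.* Fix a pinning, a free vertex $v$, and a centered function $g=g(X_v)$ of norm $1$. Let $U$ be the component of $v$ in the forest of free vertices, rooted at $v$. Put $g_u=\mathbb E[g\mid X_u]$, which vanishes for $u\notin U$. Define
$$J=\sum_{u\in U-v}\|g_u\|^2,\qquad t=J/C,\qquad F=tg+\sum_{u\in U-v}g_u.$$
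Expose the spins of $U$ in order of depth, and consider the martingale increments of $F$. The first is $\mathbb E[F\mid X_v]$. Its inner product with $g$ is $t+J$, so its squared norm is at least $(t+J)^2$.

Let $u\ne v$ have parent $p$. By the Markov property, the increment at $u$ is $k_u-\mathbb E[k_u\mid X_p]$, where
$$k_u=\sum_w\mathbb E[g_w\mid X_u]$$
and $w$ ranges over $u$ and its descendants in $U$. For these $w$, the Markov property also gives $\mathbb E[g_u\mid X_w]=g_w$. Hence
$$\langle k_u,g_u\rangle=\sum_w\|g_w\|^2\ge\|g_u\|^2,$$
and so $\|k_u\|\ge\|g_u\|$. The squared norm of the increment is therefore at least $(1-\rho^2)\|g_u\|^2$.

Adding the increments and applying (2.4), we get
$$(t+J)^2+(1-\rho^2)J\le\|F\|^2\le(1+C)(t^2+J).$$
With $t=J/C$, this reads $\frac{1+C}CJ^2\le(C+\rho^2)J$, which proves the first inequality. The second follows from $\rho\le1$ and $\rho\le C$. The latter is (2.4) applied to two functions of norm $1$. ∎

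### 4.2 A differential inequality

Root $G$ arbitrarily, and let $G_v$ consist of $v$ and its descendants. Fix a function $f$. For $S\subseteq V$, put
$$B_v(S)=(S\cap G_v)\cup\{v\},\qquad d_v(S)=\operatorname{Var}_{B_v(S)}(f)-\operatorname{Var}_{B_v(S)-v}(f)\ge0.$$
The number $d_v(S)$ depends only on which strict descendants of $v$ lie in $S$. Let $U_v(S)$ be the component of $v$ in the forest induced on $B_v(S)$. Our potential is
$$\Phi(\theta)=\sum_{v\in V}\mathbb E\,d_v(S),$$
where $S$ contains each vertex independently with probability $\theta$.

**Lemma 4.2.** *If $w\in B$, and $w$ is the root or its parent is outside $B$, then*
$$\operatorname{Var}_B(f)-\operatorname{Var}_{B-w}(f)\le d_w(B).$$
*In particular, $\operatorname{Var}(f)\le\Phi(1)$.*

*Proof.* No edge joins $B'=B\cap G_w$ to $B\setminus B'$. By (2.2),
$$E_{B-w}-E_B=E_{B\setminus B'}(E_{B'-w}-E_{B'}).$$
The first claim follows from (2.1), since $E_{B\setminus B'}$ is a contraction. For the second, delete the vertices from $V$ in order of depth and add the resulting inequalities. ∎

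**Proposition 4.3.** *For $0<\theta<1$,*
$$\Phi'(\theta)\le\left(\frac I\theta+\frac{2\sqrt{I(1+C)}}{\sqrt{\theta(1-\theta)}}\right)\Phi(\theta).$$

*Proof.* Differentiating one inclusion probability at a time gives
$$\theta\Phi'(\theta)=\sum_v\mathbb E\sum_{u\in B_v(S)-v}\big(d_v(S)-d_v(S-u)\big).\tag{4.1}$$
Fix $S$ and $v$, and abbreviate $B=B_v(S)$ and $U=U_v(S)$. For $u\in B-v$, set
$$g=(E_{B-v}-E_B)f,\qquad r_u=(E_{B-u-v}-E_{B-v})f.$$
Then $\|g\|^2=d_v(S)$ and $E_{B-u}(g+r_u)=(E_{B-u}-E_B)f$. Regrouping the four variances and using (2.1), we find
$$\begin{aligned}d_v(S)-d_v(S-u)&=\|(E_{B-u}-E_B)f\|^2-\|r_u\|^2\\&\le\|E_{B-u}g\|^2+2\|E_{B-u}g\|\,\|r_u\|.\end{aligned}\tag{4.2}$$

Given the spins outside $B$, the function $g$ is a centered function of $X_v$, and $E_{B-u}g$ is its conditional expectation given $X_u$. This vanishes unless $u\in U$. Averaging (1.2) over the spins outside $B$ gives
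$$\sum_{u\in U-v}\|E_{B-u}g\|^2\le I\,d_v(S).\tag{4.3}$$

Next let $F=(E_{B\setminus U}-E_{B-v})f$. Given the spins outside $B-v$, this function is centered. For $u\in U-v$, its conditional expectation given $X_u$ is $r_u$. So (2.5) and (2.1) give
$$\begin{aligned}\sum_{u\in U-v}\|r_u\|^2&\le(1+C)\big(\operatorname{Var}_{B-v}(f)-\operatorname{Var}_{B\setminus U}(f)\big)\\&\le(1+C)\sum_{w\in U-v}d_w(S).\end{aligned}\tag{4.4}$$
For the last step, delete the vertices of $U-v$ from $B-v$ in order of depth and use Lemma 4.2. When $w$ is deleted, its parent has already been deleted and none of its strict descendants has.

It remains to average over $S$. A descendant $w$ at distance $\ell\ge1$ from $v$ belongs to $U_v(S)$ with probability $\theta^\ell$. This event is independent of $d_w(S)$. Each $w$ has at most one ancestor at each distance, so
$$\sum_v\mathbb E\sum_{w\in U_v(S)-v}d_w(S)\le\frac\theta{1-\theta}\,\Phi(\theta).\tag{4.5}$$
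Substitute (4.2) into (4.1), apply Cauchy–Schwarz over $(S,v,u)$, and use (4.3)–(4.5). The result is
$$\theta\Phi'(\theta)\le I\Phi(\theta)+2\sqrt{I\Phi(\theta)}\,\sqrt{(1+C)\frac\theta{1-\theta}\Phi(\theta)},$$
as required. ∎

### 4.3 Proof of Theorem 1.2

Since $\int_0^1(\theta(1-\theta))^{-1/2}\,d\theta<4$, Lemma 4.2 and Proposition 4.3 give
$$\operatorname{Var}(f)\le\Phi(1)\le e^{8\sqrt{I(1+C)}}\,\theta^{-I}\,\Phi(\theta).\tag{4.6}$$
Take $\theta=1/(2e\Delta)$. With $B$ and $U$ as above, no edge joins $U$ to $B\setminus U$. Hence
$$d_v(S)=\|E_{B\setminus U}(E_{U-v}-E_U)f\|^2\le\operatorname{Var}_U(f).$$
By Theorem 2.2,
$$\Phi(\theta)\le O_{C,\eta}(1)\sum_w\operatorname{Var}_w(f)\sum_v\mathbb E\big[|U_v(S)|^C\,\mathbf 1\{w\in U_v(S)\}\big].\tag{4.7}$$

Fix $w$, let $v$ be its ancestor at distance $\ell\ge0$, and let $P$ be the path between them. The event $w\in U_v(S)$ has probability $\theta^\ell$ and depends only on $S\cap P$. For $p\in P$, let $U'_p$ be the component of $p$ in the forest induced on $\{p\}\cup(S\setminus P)$. Then $U_v(S)\subseteq\bigcup_{p\in P}U'_p$, so
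$$|U_v(S)|^C\le(\ell+1)^C\sum_{p\in P}|U'_p|^C.$$

In a graph of maximum degree at most $\Delta$, a vertex lies in at most $(e\Delta)^{k-1}$ connected sets of size $k$ [BCKL13]. Thus $\mathbb P[|U'_p|=k]\le2^{1-k}$. The inner sum in (4.7) is therefore at most
$$\sum_{\ell\ge0}2^{-\ell}(\ell+1)^{C+1}\sum_{k\ge1}k^C2^{1-k}=O_C(1).$$
As $I\le C$ by Proposition 4.1, inequality (4.6) now yields
$$\operatorname{Var}(f)\le O_{C,\eta}(\Delta^I)\sum_w\operatorname{Var}_w(f).$$
Together with (2.3) and Proposition 4.1, this proves the theorem. ∎

## 5 Proof of Corollary 1.3

The first part follows directly from Theorems 1.1 and 1.2.

For the second part, the upper bound is Theorem 1.2. For the lower bound, apply Theorem 1.1 with the number $C'\in(0,C]$ satisfying $C'^2/(1+C')=a$.

For the third part, let $0<C\le1/2$. A $(C,1/2)$-spectrally independent system is also $(1/2,1/2)$-spectrally independent. So Theorem 1.2 gives $\tau_{\rm rel}\le Kn\Delta^I$ for an absolute constant $K$, and $I\le C^2$ by Proposition 4.1. In Theorem 1.1 we have $2C^2/3\le s\le1/6$, and hence $(16(1+s))^{-s}\ge1/2$. Therefore
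$$\tfrac16\,\Delta^{2C^2/3}\le\mathsf T(C,1/2,\Delta)\le K\Delta^{C^2}.$$
Each side is bounded exactly when $C^2\log\Delta$ is bounded. ∎

## A Proof of Lemma 3.4

Let $w_0(x)>0$ be the weight of a configuration under $(A_0,h_0)$. Its weight under $(A,h)$ is
$$w_0(x)\prod_{v\in V}M^{(2\deg(v)-3)\chi(x_v)}.\tag{A.1}$$
The coefficient $2\deg(v)-3$ is negative at leaves and positive elsewhere. Call a spin *regular* at $v$ if it lies in $\mathcal R$ when $v$ is a leaf, and in $\mathcal Z$ otherwise. By (A.1), $\mu_M^\tau$ converges to the law $\nu_\tau$ proportional to $w_0$ on the extensions of $\tau$ in which all free spins are regular. The pinned spins need not be regular.

Consider a free non-leaf with spin $z$. Each neighbor with a spin in $\mathcal Z$, free or pinned, contributes the factor $1$. Each neighbor with a spin $y\in\mathcal R$ contributes $L(y\mid z)$. The neighbors of the second kind consist of $m$ pinned vertices and $r$ free leaves, with $m+r\le\Delta$.

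The non-leaf and its free leaves therefore form an independent factor of $\nu_\tau$. This factor is as in Proposition 3.3 if $r\ge1$, and is a one-site law if $r=0$. No two leaves are adjacent, so every remaining free vertex is a leaf with a pinned neighbor and gives a one-site factor. This proves the description of $\nu_\tau$, including the case of the empty pinning.

It remains to prove that the matrices converge. Entries indexed by two regular spins converge because their denominators have positive limits. For the other entries, put $D=\max w_0/\min w_0$, which does not depend on $M$. By (A.1), $\mu_M^\tau$ has density between $1/D$ and $D$ with respect to a product measure. Hence, for $u\ne v$,
$$\mu_M^\tau(X_u=i,X_v=j)\le D^3\,\mu_M^\tau(X_u=i)\,\mu_M^\tau(X_v=j),$$
and consequently
$$|\Gamma_{uv}(i,j)|\le D^3\sqrt{\mu_M^\tau(X_u=i)\,\mu_M^\tau(X_v=j)}.$$
If either spin is not regular, this tends to $0$, which is the corresponding entry of $\Gamma(\nu_\tau)$. ∎
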